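# How much can partial areas under ROC curves borrow from correlated markers? Sharp limits under Gaussian copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous inference for partial areas under receiver operating characteristic (ROC) curves rests on trimmed Mann–Whitney statistics, each of which uses a single marker. We determine how much can be gained, to first asymptotic order, by using all $\kappa$ markers jointly when the margins are nonparametric and the copulas are Gaussian. Suppose that the partial correlations are nonnegative, possibly after reversing some markers; this always holds for $\kappa=2$. Then no estimator, even one that knows the copulas, has a smaller local minimax risk than the trimmed Mann–Whitney statistic computed from $2\kappa-1$ times as many subjects. The factor is optimal: a rank-based estimator comes arbitrarily close to it for suitable highly accurate, strongly correlated markers. More generally, we find the optimal factor for every sign pattern of partial correlations. It is infinite if some cycle of the pattern has an odd number of negative edges. Otherwise it is $2k-1$, where $k$ is the size of the largest connected component.

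## 1. Introduction

In a factorial diagnostic trial every subject is assessed several times, for instance with different imaging techniques or by different readers. The resulting $\kappa$ marker values are often strongly correlated. Rank-based analyses account for this in their standard errors and critical values. The accuracy of each marker, however, is estimated from the values of that marker alone.

The procedure of Wechsung and Konietschke [14] is of this kind. Their parameter is the partial area under the curve (partial AUC) of Yang et al. [15], which covers false positive rates up to $p$ and true positive rates from $q$ upwards. They estimate it by trimmed Mann–Whitney statistics and build multiple contrast tests on the joint normal limit. Like Ma et al. [7], they then ask whether partial or total areas allow more efficient inference. In that discussion [14, Section 6.2] they suggest that, under strong dependence, the discarded part of one ROC curve may hold information about the retained part of another. Their estimator does not use such information. We determine how far it could be improved by doing so.

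If nothing is assumed about the joint distribution, every score function is admissible and the plug-in estimator is efficient. The question therefore needs a model for the dependence. We take the one that generates all simulated data in [14], a Gaussian copula in each population, and leave the margins nonparametric.

It is known that a copula model can help to estimate margins. Segers et al. [10] showed that empirical distribution functions are in general inefficient when the copula is known. Chen et al. [1] constructed efficient sieve estimators, whose variance is defined through an infinite-dimensional projection. For Gaussian copulas, Klaassen and Wellner [6], Hoff et al. [4] and Segers et al. [11] obtained explicit information bounds for the correlation parameters. Medovikov et al. [8] studied the converse setting of parametric margins and an unknown copula. We are not aware of an earlier sharp bound on the gain over the empirical margins, for ROC parameters or otherwise.

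Two questions thus arise: (1) is there a limit to the gain that is uniform in the ROC curves and the strength of dependence, and (2) if so, what is the best constant? We show that the signs of the partial correlations decide both. For a balanced sign pattern, the best constant is $2k-1$, where $k$ is the size of the largest connected group of markers. For every other pattern there is no finite constant. Our main tool is an explicit information bound, which we obtain by extending the degree-two calculation of [11] to Hermite polynomials of all degrees.

Section 2 introduces the model and Section 3 a corrected rank estimator. Section 4 states the results, Section 5 applies them to common designs, and Section 6 discusses their interpretation and scope. All proofs are in the Appendix.

## 2. The statistical model—parameters and dependence patterns

Throughout, $\kappa\ge2$ is fixed and $\Phi$ is the standard normal distribution function. The index $d$ is $0$ for the non-diseased and $1$ for the diseased population.

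**Definition 1.** We observe independent i.i.d. samples $\xi_1,\dots,\xi_{n_0}$ and $\eta_1,\dots,\eta_{n_1}$ in $\mathbb R^\kappa$. Their marginal distribution functions $F_i$ and $G_i$ have continuous positive densities on $\mathbb R$. The vectors
$$Z_{0,r}=\big(\Phi^{-1}F_i(\xi_r(i))\big)_{i\le\kappa},\qquad Z_{1,r}=\big(\Phi^{-1}G_i(\eta_r(i))\big)_{i\le\kappa}$$
have laws $\mathcal N(0,R_0)$ and $\mathcal N(0,R_1)$, with nonsingular correlation matrices. We put $N=n_0+n_1$ and assume $n_d/N\to\lambda_d\in(0,1)$. □

**Definition 2.** Let $(p,q)\in(0,1)^2$, or $(p,q)=(1,0)$ for the total AUC. Put $a_i=F_i^{-1}(1-p)$ and $b_i=G_i^{-1}(1-q)$, and assume $a_i<b_i$. The partial AUC vector $\theta$ has components
$$\theta(i)=\Pr\{a_i<\xi_1(i)<\eta_1(i)\le b_i\}.$$
The trimmed Mann–Whitney estimator $\hat\theta$ is the same functional of the empirical margins $\mathbb F_i,\mathbb G_i$. □

We use one result of [14, Lemma 1]: $\theta(i)$ is Hadamard differentiable in $(F_i,G_i)$, tangentially to continuous directions, with derivative
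$$(\dot F,\dot G)\mapsto\int_{a_i}^{b_i}\dot F\,dG_i-\int_{a_i}^{b_i}\dot G\,dF_i.\tag{1}$$
Write $[x]_i=\min(\max(x,a_i),b_i)$. Let $t_{0,i}$ and $t_{1,i}$ be the functions
$$z\mapsto-G_i\big([F_i^{-1}\Phi(z)]_i\big),\qquad z\mapsto F_i\big([G_i^{-1}\Phi(z)]_i\big),$$
centred under $\mathcal N(0,1)$, and put $t_d(z)=(t_{d,i}(z_i))_{i\le\kappa}$. The delta method gives
$$\hat\theta-\theta=\sum_{d}\frac1{n_d}\sum_{r}t_d(Z_{d,r})+o_P(N^{-1/2}).\tag{2}$$

Let $h_m$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, so that $h_m'=\sqrt m\,h_{m-1}$. Expand $t_{d,i}=\sum_{m\ge1}t_{d,i,m}h_m$ and put $D_{d,m}=\operatorname{diag}(t_{d,1,m},\dots,t_{d,\kappa,m})$. We write $\circ$ for entrywise products and powers, with $R^{\circ0}$ the matrix of ones, and $\preceq$ for the Loewner order. Since $\mathrm E\,h_m(Z_i)h_{m'}(Z_j)=R_{ij}^m1\{m=m'\}$ for $Z\sim\mathcal N(0,R)$, the asymptotic covariance of $\sqrt N(\hat\theta-\theta)$ is
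$$\Sigma=\sum_d\lambda_d^{-1}\sum_{m\ge1}D_{d,m}\,R_d^{\circ m}\,D_{d,m}.\tag{3}$$

To compare procedures we use the local alternatives of [11].

**Definition 3.** A *direction* $u$ consists of polynomials $u_{d,i}$ with mean zero under $\mathcal N(0,1)$ and symmetric matrices $\dot R_d$ with zero diagonal. If the correlations are known, we require $\dot R_d=0$. Let $\chi(y)=2/(1+e^{-2y})$. Under $P_{N,u}$, the density of $F_i$ is multiplied by $\chi(N^{-1/2}u_{0,i}(\Phi^{-1}F_i))$ and renormalised. The same is done for $G_i$ with $u_{1,i}$, and $R_d$ becomes $R_d+N^{-1/2}\dot R_d$. An estimator $T_N$ is *regular* if $\sqrt N(T_N-\theta(P_{N,u}))$ has a limit law under $P_{N,u}$ that does not depend on $u$. □

The partial correlation of markers $i$ and $j$, given all others, has the sign of $-K_{ij}$, where $K=R^{-1}$.

**Definition 4.** A correlation matrix $R$ is *balanced* if there is $\omega\in\{\pm1\}^\kappa$ with $\omega_i\omega_jK_{ij}\le0$ for all $i\ne j$. A *sign pattern* $\Gamma$ is a simple graph on $\{1,\dots,\kappa\}$ whose edges carry signs. The class $\mathcal R(\Gamma)$ consists of the nonsingular correlation matrices whose partial correlations vanish off the edges and, on each edge, are zero or have the sign of that edge. A cycle is *frustrated* if it has an odd number of negative edges. We call $\Gamma$ *balanced* if it has no frustrated cycle. □

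By Harary's theorem [3], $\Gamma$ is balanced exactly if its signs have the form $\omega_i\omega_j$. All matrices in $\mathcal R(\Gamma)$ are then balanced. The case $\omega=(1,\dots,1)^\top$ is multivariate total positivity of order two [5].

## 3. A corrected rank estimator

For $m\ge1$ define the vector $S_m(z;R)$ and the matrix $J_m(R)$ by
$$S_{m,i}(z;R)=\frac{(Kz)_i\,h_{m-1}(z_i)-h_{m-1}'(z_i)}{\sqrt m},\qquad J_m(R)=\frac{K\circ R^{\circ(m-1)}+(m-1)I}{m}.$$
We shall see that $S_{m,i}$ is the score for perturbing the $i$th margin in the direction $h_m$, and that $J_m$ is the corresponding Fisher information. Averages of $S_m$ estimate zero, so they can serve as control variates.

**Definition 5.** Let $\hat Z_{d,r}(i)=\Phi^{-1}(\mathrm{rank}/(n_d+1))$, with ranks taken within population $d$ and marker $i$. Let $\hat R_d$ be the sample correlation matrix of these normal scores. Let $\hat D_{d,m}$ be diagonal with entries
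$$\hat t_{0,i,m}=-\frac1{n_0}\sum_r\mathbb G_i([\xi_r(i)]_i)\,h_m(\hat Z_{0,r}(i)),\qquad \hat t_{1,i,m}=\frac1{n_1}\sum_r\mathbb F_i([\eta_r(i)]_i)\,h_m(\hat Z_{1,r}(i)),$$
where $[\,\cdot\,]_i$ now uses the empirical quantiles. For fixed $M\ge3$, the corrected estimator is
$$\tilde\theta_M=\hat\theta+\sum_d\sum_{m=3}^M\hat D_{d,m}\,J_m(\hat R_d)^{-1}\,\frac1{n_d}\sum_rS_m(\hat Z_{d,r};\hat R_d).$$
If some $\hat R_d$ is singular, we put $\tilde\theta_M=\hat\theta$. □

**Definition 6.** The matrices $\Sigma_M$, $\Sigma^*$ and $\Sigma^\circ$ arise from (3) by replacing $R_d^{\circ m}$ with $J_m(R_d)^{-1}$ for $3\le m\le M$, for all $m\ge3$, and for all $m\ge1$, respectively. □

## 4. Theoretical main results

The first theorem identifies $\Sigma^\circ$ and $\Sigma^*$ as the information bounds for known and unknown correlations. A loss $\ell\ge0$ is *subconvex* if its sublevel sets are closed, convex and symmetric. Examples are squared errors of contrasts and the non-coverage indicator of a simultaneous confidence box.

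**Theorem 1.**

(a) *We have $\Sigma^\circ\preceq\Sigma^*\preceq\Sigma_M\preceq\Sigma$, and $\Sigma_M\to\Sigma^*$ as $M\to\infty$.*

(b) *Suppose the correlations are known, and let $w^\circ\sim\mathcal N(0,\Sigma^\circ)$. For every estimator $T_N$ and every subconvex loss $\ell$,*
$$\sup_{U}\ \liminf_{N\to\infty}\ \max_{u\in U}\ \mathrm E_{N,u}\,\ell\big(\sqrt N(T_N-\theta(P_{N,u}))\big)\ \ge\ \mathrm E\,\ell(w^\circ),\tag{4}$$
*where $U$ ranges over finite sets of directions. The limit law of a regular estimator is a convolution with $\mathcal N(0,\Sigma^\circ)$. For unknown correlations the same holds with $\Sigma^*$.*

(c) *For unknown correlations, $\tilde\theta_M$ is regular with limit law $\mathcal N(0,\Sigma_M)$.*

The next theorem limits the distance between $\Sigma$ and these bounds. For a nonsingular correlation matrix define the finite number
$$\gamma(R)=1+\sup_{m\ge1}\frac{\operatorname{tr}(R^{-1}R^{\circ(2m-1)})-\kappa}{m},$$
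and put $\gamma=\max_d\gamma(R_d)$.

**Theorem 2.** *For all margins and all $(p,q)$ as in Definitions 1 and 2, we have $\Sigma\preceq\gamma\,\Sigma^\circ$. If $R$ is balanced with sign vector $\omega$, then*
$$\gamma(R)\ \le\ 1+2\big(\kappa-\omega^\top R^{-1}\omega\big)\ \le\ 2\kappa-1 .$$

The quantity $\omega^\top R^{-1}\omega$ is an effective number of independent markers. It equals $\kappa$ under independence, where nothing can be gained.

**Corollary 1.** *Suppose the correlations are known.*

(a) *The left side of (4) is at least $\mathrm E\,\ell(\gamma^{-1/2}w)$, where $w\sim\mathcal N(0,\Sigma)$.*

(b) *Let $c\ne0$, $\langle c,\theta\rangle=0$ and $x(u)=\lim_N\sqrt N\langle c,\theta(P_{N,u})\rangle$. Suppose that tests $\varphi_N$ satisfy $\limsup_N\mathrm E_{N,u}\varphi_N\le\delta\in(0,1)$ whenever $x(u)=0$. Then for every $u$,*
$$\limsup_N\mathrm E_{N,u}\varphi_N\le\Phi\Big(\frac{\sqrt\gamma\,|x(u)|}{\sqrt{c^\top\Sigma c}}-\Phi^{-1}(1-\delta)\Big).$$

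These two bounds are what $\hat\theta$, and the one-sided test based on it, achieve with $\gamma N$ subjects. Our main result shows that the constant $2\kappa-1$ is optimal and that balance is exactly the condition needed.

**Theorem 3.** *Fix $(p,q)$, $\lambda_0$ and a sign pattern $\Gamma$ whose largest connected component has $k$ vertices. Then*
$$\sup\frac{c^\top\Sigma c}{c^\top\Sigma^\circ c}=\sup\frac{c^\top\Sigma c}{c^\top\Sigma^*c}=\begin{cases}2k-1&\text{if }\Gamma\text{ is balanced},\\ \infty&\text{otherwise},\end{cases}$$
*where the suprema run over all margins, all $R_0,R_1\in\mathcal R(\Gamma)$ and all $c\ne0$. They are unchanged under the following restrictions, imposed together:*

- *$R_0=R_1$, all ROC curves are concave, and $\theta(1)=\dots=\theta(\kappa)$;*
- *$c$ is any fixed vector whose support meets a largest component if $\Gamma$ is balanced, or a frustrated cycle if it is not.*

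Thus the extreme gains are approached under the global null hypothesis, for ordinary contrasts, and, by Theorem 1, with estimators that do not know the correlations. If only the conditional independence graph is prescribed and the signs are free, the gain is bounded exactly when that graph is a forest.

## 5. Examples

**Two markers.** Every nonsingular $2\times2$ correlation matrix is balanced. For correlation $\rho$, Theorem 2 gives $\gamma(R)\le1+4|\rho|/(1+|\rho|)$. By Theorem 3, the best uniform constant is $3$, whatever $(p,q)$ is.

**One-factor models.** Let $R=vv^\top+B$ with $B$ diagonal and positive definite. The off-diagonal entries of $R^{-1}$ have the signs of $-v_iv_j$, so $R$ is balanced and the factor $2\kappa-1$ applies. For interchangeable markers, contrasts satisfy a much smaller bound that does not depend on $\kappa$.

**Proposition 1.** *Suppose all markers have the same ROC curve and each $R_d$ has a constant off-diagonal entry $\rho_d\in[0,1)$. If $\sum_ic(i)=0$, then $c^\top\Sigma c\le1.3\,c^\top\Sigma^\circ c$.*

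**Crossed designs.** Separable correlations in a crossed design can produce frustrated triangles. This already removes the bound for two techniques and two readers.

**Proposition 2.** *Let $\kappa=4$ and $R_0=R_1=B_\rho\otimes B_\rho$, where $B_\rho$ is the $2\times2$ correlation matrix with correlation $\rho$. For every $(p,q)$ and every $c\ne0$, the ratio $c^\top\Sigma c/c^\top\Sigma^*c$ is unbounded as $\rho$ ranges over $(0,1)$ and the margins over those with concave ROC curves and equal partial AUCs.*

**The one-way layout of [14].** The Spearman correlations $0.79$, $0.79$ and $0.38$ used there correspond to normal correlations of about $0.804$, $0.804$ and $0.395$. Two partial correlations are positive and one is negative, so the pattern is frustrated. For this particular matrix Theorem 2 still applies, and direct evaluation gives $\gamma(R)<5$.

## 6. Discussion

### 6.1. Origin of the constant

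The following explanation is heuristic and is not used in the proofs. When all correlations are close to one, the normal scores of a subject consist of a common position and $\kappa-1$ small Gaussian deviations. The position supplies one unit of information about the marginal density near that point. The size of the deviations on the observed scale also reflects the density, and a Gaussian variable has Fisher information $2$ about its log-scale. The total is $1+2(\kappa-1)$.

A frustrated cycle permits a different degeneracy, such as $Z_2\approx Z_1+Z_3$ with no two scores nearly proportional. Such a relation determines the marginal transformations up to location and scale. The nonparametric part of the estimation error then disappears.

### 6.2. Scope

The distributions that approach the suprema in Theorem 3 have nearly singular correlation matrices and nearly perfect markers. In other situations the gain can be small, as Proposition 1 shows. As another example, the term $m=1$ accounts for the fraction $3/\pi$ of the variance of the total AUC estimator of an uninformative marker, and this term can never be reduced. For a given distribution, Definition 6 provides the exact bound.

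All results concern first-order asymptotics with fixed $\kappa$. The estimator $\tilde\theta_M$ serves to show that $\Sigma^*$ can be approached. It may be inconsistent if the copula is not Gaussian, and we have not studied its finite-sample behaviour or its bootstrap.

### 6.3. Conclusion

Under Gaussian copulas, the flow of information between markers suggested in [14] exists and can be used for partial areas. With balanced dependence it is worth at most a factor $2\kappa-1$ in sample size, and no smaller constant is valid. In an unbalanced sign pattern, and in crossed designs with separable correlation, it can be worth arbitrarily much.

## Appendix A. Proofs

Let $Z\sim\mathcal N(0,R)$, $H_m=(h_m(Z_i))_{i\le\kappa}$ and $S_m=S_m(Z;R)$. Let $\mathcal H_m$ be the space of polynomials in $Z$ of degree at most $m$ that are orthogonal to all polynomials of lower degree. These spaces are mutually orthogonal, and $h_m(Z_i)\in\mathcal H_m$.

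**Lemma 1.** *The components of $S_m$ lie in $\mathcal H_m$, and*
$$\mathrm E\,S_mH_m^\top=I,\qquad \mathrm E\,S_mS_m^\top=J_m.$$
*Consequently, $J_m$ is positive definite and $J_m^{-1}\preceq R^{\circ m}$.*

For $m=2$ the last inequality is due to Styan [12].

*Proof.* For polynomials $\psi$ and $w$, integration by parts gives
$$\mathrm E\big[\{(KZ)_i\psi(Z_i)-\psi'(Z_i)\}\,w(Z)\big]=\mathrm E\big[\psi(Z_i)\,\partial_iw(Z)\big].\tag{A.1}$$
Take $\psi=h_{m-1}$. The right side vanishes if $w$ has degree below $m$, so $S_{m,i}\in\mathcal H_m$. The choice $w=h_m(z_j)$ gives $\mathrm E\,S_mH_m^\top=I$. Next,
$$\sqrt m\,\partial_iS_{m,j}=K_{ij}h_{m-1}(z_j)+1\{i=j\}\{(Kz)_ih_{m-1}'(z_i)-h_{m-1}''(z_i)\}.$$
Applying (A.1) with $w=S_{m,j}$, and once more to the last term, yields
$$m\,\mathrm E\,S_{m,i}S_{m,j}=K_{ij}R_{ij}^{m-1}+1\{i=j\}\,\mathrm E\,h_{m-1}'(Z_i)^2=mJ_m(i,j).$$
The identity $\mathrm E\,S_mH_m^\top=I$ forces the components of $S_m$ to be linearly independent. Finally, $R^{\circ m}-J_m^{-1}$ is the covariance matrix of $H_m-J_m^{-1}S_m$. □

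The next lemma is a version of the classical expansion of rank statistics [9]. For polynomials it has a short direct proof.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. $\mathcal N(0,R)$ vectors with normal scores $\hat Z_r$, and let $w$ be a polynomial. Let $\Omega_i$ be the polynomial with mean zero under $\mathcal N(0,1)$ and $\Omega_i'(x)=\mathrm E[\partial_iw(Z_1)\mid Z_1(i)=x]$. Then*
$$\frac1n\sum_rw(\hat Z_r)=\frac1n\sum_r\Big\{w(Z_r)-\sum_i\Omega_i(Z_r(i))\Big\}+o_P(n^{-1/2}).$$

*Proof.* Put $\Delta_r=\hat Z_r-Z_r$. By Mills' inequality, $\Phi^{-1}(v)$ is a Lipschitz function of $\operatorname{logit}v$. The logit of the $r$th uniform order statistic is distributed as $\log Y_r-\log Y'_{n+1-r}$, where $Y_r$ and $Y'_{n+1-r}$ are independent gamma variables with the indicated shapes. Since $\mathrm E\log^2(Y_r/r)=O(1/r)$, we obtain $\mathrm E\sum_r|\Delta_r|^2=O(\log n)$. Moreover, $\max_r(|Z_r|+|\hat Z_r|)=O_P(\sqrt{\log n})$.

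Write $\simeq$ for equality up to $O_P(n^{-1}\log^Cn)$ for some $C$. Taylor's formula gives
$$\frac1n\sum_r\{w(\hat Z_r)-w(Z_r)\}\simeq\sum_i\frac1n\sum_r\partial_iw(Z_r)\Delta_r(i).$$
Condition on the $i$th coordinates of all observations. The $\Delta_r(i)$ are then fixed. The variables $\partial_iw(Z_r)-\Omega_i'(Z_r(i))$ are independent and centred, with variances polynomial in $Z_r(i)$. Chebyshev's inequality and a second Taylor expansion therefore give
$$\frac1n\sum_r\partial_iw(Z_r)\Delta_r(i)\simeq\frac1n\sum_r\Omega_i'(Z_r(i))\Delta_r(i)\simeq\frac1n\sum_r\{\Omega_i(\hat Z_r(i))-\Omega_i(Z_r(i))\}.$$
The average of $\Omega_i(\hat Z_r(i))$ is a deterministic Riemann sum for $\int_0^1\Omega_i(\Phi^{-1}(v))\,dv=0$. The integrand is piecewise monotone and grows like a power of the logarithm at the endpoints, so this average is $\simeq0$. □

*Proof of Theorem 1.* Part (a) follows from Lemma 1 and $\sum_mt_{d,i,m}^2<\infty$.

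(b) Let $\phi=\Phi'$ and suppress the index $d$ for the moment. By [11, Proposition 2.6], the paths of Definition 3 are differentiable in quadratic mean, with score
$$\Lambda=\tfrac12\{z^\top K\dot RKz-\operatorname{tr}K\dot R\}+\sum_i\Big\{u_i(z_i)+\frac{z_i-(Kz)_i}{\phi(z_i)}\int_{-\infty}^{z_i}u_i\phi\Big\}.$$
We have $\int_{-\infty}^zh_m\phi=-h_{m-1}(z)\phi(z)/\sqrt m$ and $\sqrt m\,h_m(z)=zh_{m-1}(z)-h_{m-1}'(z)$. Hence the $i$th summand for $u_i=h_m$ is $S_{m,i}$. The first term of $\Lambda$ lies in $\mathcal H_2$, and its covariance with $Z_i^2$ is $\dot R_{ii}=0$. It is thus orthogonal to every $h_m(Z_i)$.

The two-sample experiment is locally asymptotically normal with $\|u\|^2=\sum_d\lambda_d\mathrm E\Lambda_d^2$. The perturbed margins, centred at $F_i$ or $G_i$ and multiplied by $\sqrt N$, converge uniformly to continuous limits. By (1) and Lemma 1,
$$\sqrt N\big(\theta(P_{N,u})-\theta\big)\to\sum_d\big(\mathrm E\,t_{d,i}u_{d,i}\big)_{i\le\kappa}=\sum_d\mathrm E[t_d\Lambda_d].$$
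The convolution and local asymptotic minimax theorems [13, Theorems 3.11.2 and 3.11.5] now give the assertions of (b) with the covariance matrix $\sum_d\lambda_d^{-1}\operatorname{cov}(\Pi_dt_d)$. Here $\Pi_d$ is the projection onto the closed span of the scores in population $d$.

For known correlations this span is generated by the $S_{m,i}$. By Lemma 1, $\Pi H_m=J_m^{-1}S_m$. Since $t_d=\sum_mD_{d,m}H_m$, the bound is $\Sigma^\circ$.

For unknown correlations only the degree $m=2$ changes. The function $\sqrt2S_{2,i}=Z_i(KZ)_i-1$ equals the first term of $\Lambda$ evaluated at $\dot R=e_ie_i^\top R+Re_ie_i^\top$. These matrices and those with zero diagonal span all symmetric matrices. So the scores span $\mathcal H_2$, and $\Pi H_2=H_2$. Since also $J_1^{-1}=R$, the bound is $\Sigma^*$.

(c) Apply Lemma 2 to $w=S_{m,j}$. By (A.1) and Lemma 1,
$$\mathrm E[h_{m'-1}(Z_i)\,\partial_iS_{m,j}]=\sqrt m\,J_m(i,j)1\{m'=m\},$$
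so $\Omega_i=J_m(i,j)h_m$. Hence the average of $S_m(\hat Z_r;R)$ equals the average of $S_m-J_mH_m$, up to $o_P(N^{-1/2})$.

Lemma 2 also shows that $\hat R\to R$ in probability. For $m\ge3$ it shows that the averages of $\hat Z_r(i)h_{m-1}(\hat Z_r(j))$ are $O_P(N^{-1/2})$, because $\mathrm E\,Z_ih_{m-1}(Z_j)=0$. Replacing $R$ by $\hat R$ in $S_m$ thus costs $o_P(N^{-1/2})$.

The first factors in $\hat t_{d,i,m}$ converge uniformly, by the Glivenko–Cantelli theorem and the consistency of the quantiles. The bounds on $\Delta_r$ give $n^{-1}\sum_r|h_m(\hat Z_r(i))-h_m(Z_r(i))|\to0$ in probability. Hence $\hat D_{d,m}$ is consistent.

By (2), the estimator $\tilde\theta_M$ is therefore asymptotically linear, with influence functions
$$t_d+\sum_{m=3}^MD_{d,m}(J_m^{-1}S_m-H_m).$$
Its asymptotic covariance is $\Sigma_M$. The added terms are orthogonal to all scores, so Le Cam's third lemma gives regularity. □

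*Proof of Theorem 2.* By Lemma 1, all eigenvalues of $J_m^{1/2}R^{\circ m}J_m^{1/2}$ are at least one. Their sum is
$$\operatorname{tr}(J_mR^{\circ m})=\kappa+\frac1m\Big(\sum_{i,j}K_{ij}R_{ij}^{2m-1}-\kappa\Big).$$
The largest is at most this sum minus $\kappa-1$, hence at most $\gamma(R)$. Thus
$$R^{\circ m}\preceq\gamma(R)\,J_m^{-1}\qquad(m\ge1),\tag{A.2}$$
and summation in (3) gives $\Sigma\preceq\gamma\Sigma^\circ$.

Let $R$ be balanced. Conjugation by $\operatorname{diag}(\omega)$ does not change $K_{ij}R_{ij}^{2m-1}$, so we may assume $\omega=\mathbf 1$. Put $l=2m-1$. By Bernoulli's inequality, $x^l-lx+l-1\ge0$ on $[-1,1]$, with equality at $x=1$. Since $R_{ii}=1$ and $K_{ij}\le0$ for $i\ne j$,
$$\sum_{i,j}K_{ij}\big(R_{ij}^l-lR_{ij}+l-1\big)\le0.$$
Using $\sum_{i,j}K_{ij}R_{ij}=\kappa$, as in Foster's identity for electrical networks [2], we obtain
$$\sum_{i,j}K_{ij}R_{ij}^{2m-1}-\kappa\le2(m-1)\big(\kappa-\mathbf 1^\top K\mathbf 1\big).$$
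The left side is nonnegative by the first paragraph. Taking $m=2$ shows $\mathbf 1^\top K\mathbf 1\le\kappa$, and the first bound follows. The second follows from the Cauchy–Schwarz inequality $1=(e_1^\top\mathbf 1)^2\le(e_1^\top Re_1)(\mathbf 1^\top K\mathbf 1)$. □

*Proof of Corollary 1.* Part (a) follows from $\Sigma^\circ\succeq\gamma^{-1}\Sigma$ and Anderson's lemma.

For (b), the proof of Theorem 1 shows that the linear functional $x(\cdot)$ has norm $\sigma=(c^\top\Sigma^\circ c)^{1/2}$. Choose a direction $v$ with $x(v)=x(u)$ and $\|v\|$ arbitrarily close to $|x(u)|/\sigma$. Then $x(u-v)=0$. The Neyman–Pearson lemma for $P_{N,u-v}$ against $P_{N,u}$, with local asymptotic normality, bounds the limiting power by $\Phi(\|v\|-\Phi^{-1}(1-\delta))$. Now use $\sigma^2\ge c^\top\Sigma c/\gamma$. □

The next lemma turns information about high Hermite degrees into statements about partial AUCs.

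**Lemma 3.** *Let $R(\tau)$, for small $\tau>0$, be nonsingular correlation matrices such that*
$$\limsup_{\tau\to0}J_m(R(\tau))^{-1}(1,1)\le\beta_m\quad(m\ge3),\qquad\beta_m\to\beta.$$
*Let $c(1)\ne0$ and $\varepsilon>0$. Then there are margins with concave ROC curves and equal partial AUCs, and a value of $\tau$, such that $c^\top\Sigma^*c\le(\beta+\varepsilon)\,c^\top\Sigma c$ for $R_0=R_1=R(\tau)$.*

*Proof.* Put $F_i=\Phi$ for all $i$, $G_1=\Phi^\nu$, and $G_i=\Phi(\cdot-\mu)$ for $i\ge2$. For $\nu>1$ and $\mu>0$ the likelihood ratios are increasing, so the ROC curves are concave. Consider the deficits
$$p(1-q)-\theta(i)=\Pr\{\xi(i)>a_i,\ \eta(i)\le b_i,\ \eta(i)\le\xi(i)\}.$$
For $i=1$ the deficit is positive and at most $1/(\nu+1)$. For $i\ge2$ it is a positive continuous function $e(\mu)$ on $[0,\infty)$ that tends to zero. For large $\nu$ we can therefore choose $\mu=\mu(\nu)$ so that all deficits agree, and then $\mu(\nu)\to\infty$. In particular, $a_i<b_i$ for all $i$ when $\nu$ is large.

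*The markers $i\ge2$ are negligible.* Clipping does not increase variance, so
$$\operatorname{var}t_{0,i}\le\mathrm E\,G_i(\xi(i))^2,\qquad\operatorname{var}t_{1,i}\le\mathrm E\{1-F_i(\eta(i))\}^2.\tag{A.3}$$
For $i\ge2$ both bounds equal the probability that two independent $\mathcal N(\mu,1)$ variables fall below an independent $\mathcal N(0,1)$ variable. Their mean then does so too, so this probability is at most $\Phi(-\mu\sqrt{2/3})\le e^{-\mu^2/3}$. On the other hand, once $a_i\le\mu/2\le b_i$,
$$e(\mu)\ge\Pr\{\eta(i)\le\mu/2<\xi(i)\}=\Phi(-\mu/2)^2=e^{-\mu^2/4+O(\log\mu)}.$$
Hence $\Sigma(i,i)=o(e(\mu))=o(1/\nu)$ for $i\ge2$. These diagonal entries do not depend on $R_0$ or $R_1$.

*The first marker has its variance in high degrees.* By (A.3), $\operatorname{var}t_{1,1}\le2/((\nu+1)(\nu+2))$. Up to sign and an additive constant, $t_{0,1}$ equals
$$f=\min\{\max(\Phi^\nu,(1-p)^\nu),\,1-q\}-(1-p)^\nu,\qquad0\le f\le\Phi^\nu.$$
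For large $\nu$ we have $f\ge(1-q)/4$ on the event $\{\Phi^\nu>(1-q)/2\}$, whose probability is of exact order $1/\nu$. Since $\mathrm Ef\le1/(\nu+1)$, it follows that $\liminf_\nu\nu\operatorname{var}t_{0,1}>0$. For each fixed $m$, Hölder's inequality gives
$$t_{0,1,m}^2\le\|\Phi^\nu\|_{4/3}^2\,\|h_m\|_4^2=O(\nu^{-3/2}).$$

By Lemma 1, $J_m^{-1}(1,1)\le1$, so the reverse Fatou lemma applies to the series for $\Sigma^*(1,1)$. For every fixed $M\ge2$ we obtain
$$\limsup_{\tau\to0}\frac{\Sigma^*(1,1)}{\Sigma(1,1)}\le\sup_{m>M}\beta_m+o(1)\qquad(\nu\to\infty).$$
Put $y=\sum_{i\ge2}|c(i)|\,\Sigma(i,i)^{1/2}=o(\Sigma(1,1)^{1/2})$. The triangle inequality and $\Sigma^*\preceq\Sigma$ give, for large $\nu$,
$$\Big(\frac{c^\top\Sigma^*c}{c^\top\Sigma c}\Big)^{1/2}\le\frac{|c(1)|\,\Sigma^*(1,1)^{1/2}+y}{|c(1)|\,\Sigma(1,1)^{1/2}-y}.$$
Choose first $M$ large, then $\nu$ large, and then $\tau$ small. □

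*Proof of Theorem 3.* The denominators are positive: each $t_{d,i}$ is monotone and nonconstant, so $D_{d,1}$ is nonsingular.

*Upper bound.* For $R\in\mathcal R(\Gamma)$, the matrices $K$, $R^{\circ m}$ and $J_m$ are block diagonal along the components of $\Gamma$. If $\Gamma$ is balanced, apply (A.2) and the second part of Theorem 2 to each block. This gives $\Sigma\preceq(2k-1)\Sigma^\circ\preceq(2k-1)\Sigma^*$.

For the lower bounds it suffices to treat $\Sigma^*$. If $W$ is a diagonal sign matrix, then $J_m(WRW)=W^mJ_m(R)W^m$. Reversing signs at vertices therefore does not change $J_m^{-1}(1,1)$. In both constructions below, markers outside the chosen subgraph are independent of all others, and we work with the remaining block.

*Balanced patterns.* Let vertex $1$ lie in a largest component, with $c(1)\ne0$, and let $E$ be the edge set of a spanning tree of that component. After sign reversals, all its edges are positive. Let $R(\tau)$ be the Gaussian Markov tree with correlation $\rho=1-\tau$ on every edge. It belongs to $\mathcal R(\Gamma)$, because
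$$x^\top Kx=|x|^2+\sum_{\{i,j\}\in E}\frac{\rho^2(x_i^2+x_j^2)-2\rho x_ix_j}{1-\rho^2}.$$
It follows that
$$m\,x^\top J_mx=m|x|^2+\sum_{\{i,j\}\in E}\Big\{\frac{\rho^m}{1-\rho^2}(x_i-x_j)^2+\frac{\rho^2-\rho^m}{1-\rho^2}(x_i^2+x_j^2)\Big\}.$$
Fix $m\ge3$. All terms are nonnegative, and $(\rho^2-\rho^m)/(1-\rho^2)\to(m-2)/2$ as $\rho\to1$. Recall that
$$1/J_m^{-1}(1,1)=\min\{x^\top J_mx:x_1=1\}.$$
Testing with $x=\mathbf 1$ shows that this minimum stays bounded. Since $\rho^m/(1-\rho^2)\to\infty$ and the tree is connected, the minimisers converge to $\mathbf 1$. The tree has $k-1$ edges, so
$$\frac1{J_m^{-1}(1,1)}\to\frac{mk+(k-1)(m-2)}m=2k-1-\frac{2(k-1)}m.$$
Lemma 3 applies with $\beta=1/(2k-1)$.

*Unbalanced patterns.* Let $1,\dots,L$ be a frustrated cycle with $c(1)\ne0$. After sign reversals, $\{L,1\}$ is its only negative edge. Define the orthogonal matrix $T$ by $Te_j=e_{j+1}$ for $j<L$ and $Te_L=-e_1$, and put
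$$Q=2\cos(\pi/L)\,I-T-T^\top.$$
Its eigenvalues are $2\cos(\pi/L)-2\cos((2j+1)\pi/L)\ge0$ for $j=0,\dots,L-1$. Its null space has dimension two, and the projection onto it has entries $(2/L)\cos(\pi(i-j)/L)$.

The matrix $(Q+\tau I)^{-1}$ commutes with $T$, so it has a constant diagonal $y_\tau$, and $y_\tau\to\infty$ as $\tau\to0$. Put $R(\tau)=(Q+\tau I)^{-1}/y_\tau$. Then $R(\tau)\in\mathcal R(\Gamma)$ and $R(\tau)_{ij}\to\cos(\pi(i-j)/L)$.

Consequently, $y_\tau^{-1}K\circ R(\tau)^{\circ(m-1)}$ converges. The limit has diagonal entries $2\cos(\pi/L)$ and, in each row, two nonzero off-diagonal entries of modulus $\cos^{m-1}(\pi/L)$. As $0<\cos(\pi/L)<1$, it is strictly diagonally dominant, hence positive definite, for $m\ge3$. Thus $J_m^{-1}(1,1)\to0$ for all $m\ge3$, and Lemma 3 applies with $\beta=0$. □

*Proof of Proposition 1.* The functions $t_{d,i}$ depend only on the ROC curve, so each $D_{d,m}$ is a multiple of $I$. On the space of contrasts, $R^{\circ m}$ acts as the scalar $1-\rho^m$, and $J_m$ as the scalar $(K_{11}-K_{12}\rho^{m-1}+m-1)/m$. It suffices to bound their product, which is $1$ if $\rho=0$.

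Let $\rho>0$ and $x=-m\log\rho$. Since $K_{12}\le0$ and $K_{11}-K_{12}=1/(1-\rho)$, the product is at most
$$(1-\rho^m)\Big(1+\frac{\rho}{m(1-\rho)}\Big)\le(1-e^{-x})\Big(1+\frac1x\Big).$$
The right side tends to $1$ as $x\to0$ and as $x\to\infty$. At a stationary point we have $e^x=1+x+x^2$, and the value there is $1+x/(1+x+x^2)$. The function $(e^x-1-x)/x^2$ is increasing and is below $1$ at $x=1.79$. Any stationary point thus exceeds $1.79$, and the value is below $1.3$. □

*Proof of Proposition 2.* By symmetry, assume $c(1)\ne0$. We have $K\circ R^{\circ(m-1)}=A\otimes A$ with $A=B_\rho^{-1}\circ B_\rho^{\circ(m-1)}$. The eigenvalues of $A$ are $(1\mp\rho^m)/(1-\rho^2)$, which tend to $m/2$ and $\infty$ as $\rho\to1$. The matrix $A\otimes A$ has an orthonormal eigenbasis with entries $\pm1/2$. Therefore
$$J_m^{-1}(1,1)\to\frac14\cdot\frac{m}{m^2/4+m-1}=\frac m{m^2+4m-4}.$$
Lemma 3 applies with $\tau=1-\rho$ and $\beta=0$. □
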